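# On the Consistency of the Restricted-Max-Margin Loss: Embedding Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Restricted-Max-Margin loss of Nowak-Vila, Rudi and Bach repairs the structural SVM by shrinking the domain of its maximization. Only sufficient conditions are known for the repair to succeed. We show that the loss is Fisher consistent, under some decoding, exactly when every extreme point of every prediction set is supported on its own optimal outputs. In particular, it cannot be consistent without embedding the task. We prove this for symmetric losses under a mild non-degeneracy assumption, and for arbitrary losses under almost every choice of class weights. As a consequence, the loss is consistent to the Hamming loss on three bits but not on four. With $N$ classes and an abstention cost $r$, it is consistent exactly when $r\in\{1/2,2/3,3/4,\dots\}$ or $r\ge 1-1/N$.

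## 1 INTRODUCTION

The binary support vector machine recovers the Bayes classifier from infinite data. Its standard extension to a finite output space $\mathcal Y$ with a discrete loss $L$, the Max-Margin loss, usually does not (Liu, 2007). Nowak-Vila et al. (2022) proposed to keep the maximization of the loss-augmented scores, but to run it only over the set $\Delta(y)$ of distributions for which the observed output $y$ is optimal. This gives the *Restricted-Max-Margin* loss

$$S_{\rm RM}(v,y)=\max_{p\in\Delta(y)}\ (L_y+v)^\top p-v_y, \tag{1}$$

where $v$ is the vector of scores and $L_y$ is the $y$-th row of $L$.

They proved consistency of (1) for several tasks, always by showing that it *embeds* $L$, meaning that the two Bayes risks coincide. Consistency asks for much less: the level sets of the surrogate only have to refine the sets $\Delta(y)$. Each label contributes its own kinks to (1), so there can be many level sets, and they might refine the sets $\Delta(y)$ even when the Bayes risks differ. This raises two questions.

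(i) *Can the Restricted-Max-Margin loss be consistent without embedding the task? What is the exact condition on $L$?*

(ii) *Which of the usual structured tasks does the restriction repair?*

Our contributions are the following.

- We prove that consistency forces embedding for symmetric losses, under an assumption that excludes one doubly degenerate configuration. This gives a necessary and sufficient condition on the extreme points of the sets $\Delta(y)$.
- With no assumption on $L$, we show that the same condition decides consistency for almost every choice of class weights.
- We settle all Hamming losses and all abstention losses, and we prove inconsistency for the Hamming and Kendall losses on permutations of at least eight items.

## 2 RESTRICTED-MAX-MARGIN AND MAIN RESULTS

### 2.1 Restricted-Max-Margin Learning

Let $k=|\mathcal Y|$, and let $L\ge0$ satisfy $L(y,y')=0$ if and only if $y=y'$. For $q$ in the simplex $\Delta$ over $\mathcal Y$, write

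$$y^\star(q)=\arg\min_y L_y^\top q,\qquad H_L(q)=\min_y L_y^\top q,\qquad H_{\rm RM}(q)=\min_{v\in\mathbb R^k}S_{\rm RM}(v)^\top q .$$

The *prediction sets* are the polytopes $\Delta(y)=\{q\in\Delta: y\in y^\star(q)\}$. We call $S_{\rm RM}$ *consistent* if there is a decoding $d:\mathbb R^k\to\mathcal Y$ such that $d(v)\in y^\star(q)$ whenever $v$ minimizes $S_{\rm RM}(v)^\top q$. It *embeds* $L$ if $H_{\rm RM}=H_L$.

**Related works on consistency of Restricted-Max-Margin.** Embeddings and their description by Bayes risks are due to Finocchiaro et al. (2019). Nowak-Vila et al. (2022, Thm. 2.4) prove that (1) is consistent whenever Max-Margin is, and whenever

$$q\in\Delta(y)\ \Longrightarrow\ q_y>0 . \tag{2}$$

Both proofs pass through Assumption A1 of their Appendix C, which is condition (c) below. The sufficiency of that condition is therefore theirs, and its necessity is what we add. Their only negative result on (1) is the example of the squared loss.

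The Max-Min-Margin loss embeds every task, but it does not reduce to the binary SVM (Nowak-Vila et al., 2020). Fei and Luo (2026) show, for Max-Margin, that an embedding need not make the argmax decoding consistent. Accordingly, our positive statements assert that a decoding exists, and our negative statements exclude all decodings.

### 2.2 Main Results

A *vertex* is an extreme point of some prediction set. A distribution $q$ is an *equilibrium* if $\operatorname{supp}q\subseteq y^\star(q)$. These are the symmetric Nash equilibria of the game with cost matrix $L$.

Two distinct outputs are *twins* if both are optimal on a nonempty relatively open subset of some face of $\Delta$. An output $z\notin\{x,y\}$ is *between* $x$ and $y$ if $L(x,y)=L(x,z)+L(z,y)$.

**Assumption (T).** If $z$ is between $x$ and $y$, then $z$ is not a twin of $x$.

Violating (T) takes two degeneracies at once. The assumption holds if no triangle inequality among three distinct outputs is tight. It also holds if the optimal output is unique almost everywhere on each face of $\Delta$.

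**Theorem 2.1 (Necessary and sufficient condition for consistency).** *Let $L$ be symmetric. If $S_{\rm RM}$ is consistent, then $L$ is a distance. Under (T), the following are equivalent:*

*(a) $S_{\rm RM}$ is consistent to $L$;*

*(b) $S_{\rm RM}$ embeds $L$;*

*(c) every vertex is an equilibrium.*

We do not know whether (T) can be removed. The next result needs neither (T) nor symmetry. For weights $c\in(0,\infty)^k$, let $L^c(z,y)=c_yL(z,y)$, and let $S^c_{\rm RM}$ be the loss (1) built from $L^c$.

**Theorem 2.2 (Dichotomy under class weights).** *Let $L$ be arbitrary. If (c) holds, then $S^c_{\rm RM}$ embeds $L^c$ for every $c$. Otherwise, the weights for which $S^c_{\rm RM}$ is consistent to $L^c$ lie in the zero set of a nonzero polynomial.*

**Consequences for specific tasks.** On decomposable losses, the restriction gains little.

**Corollary 2.3 (Hamming losses).** *Let $L$ be the Hamming loss on $\prod_{j=1}^M\mathcal Y_j$, with all $|\mathcal Y_j|\ge2$. Then $S_{\rm RM}$ is consistent if and only if $M=1$, or $M\le3$ and all factors are binary. It is inconsistent for the Hamming and Kendall losses on permutations of at least eight items.*

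Consistency can also switch on and off repeatedly as one cost varies.

**Corollary 2.4 (Abstention).** *Let $\mathcal Y=\{1,\dots,N\}\cup\{\bot\}$ with $N\geq2$. Let $L$ be the 0-1 loss between classes, with $L(i,\bot)=L(\bot,i)=r>0$. Then $S_{\rm RM}$ is consistent if and only if*

$$r\in\{1-1/j:\ 2\le j\le N\}\ \cup\ [1-1/N,\infty).$$

For $N\ge3$ and $1-1/(N-1)<r<1-1/N$, consistency fails for $L$ but holds for its restriction to every proper subset of $\mathcal Y$. So no list of forbidden configurations of bounded size characterizes consistency. Isolated cases like those above are the only ones that (2) misses, in the following sense.

**Corollary 2.5 (Generic losses).** *For Lebesgue-almost every symmetric $L$, the loss $S_{\rm RM}$ is consistent if and only if (2) holds.*

## 3 BACKGROUND AND PRELIMINARY RESULTS

### 3.1 Background on Couplings

We extend $y^\star$, $H_L$ and $H_{\rm RM}$ to $\mathbb R^k_+$ by the same formulas, and write $K_y$ for the cone over $\Delta(y)$. For $A\subseteq\mathcal Y$, let $\mathbb R^A$ be the space of vectors supported in $A$, and let $q_A$ be the projection of $q$ onto it.

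If $p_1,\dots,p_\ell$ lie in a common cone $K_z$, then

$$y^\star\Big(\sum_i p_i\Big)=\bigcap_i y^\star(p_i). \tag{3}$$

By the description of extreme points through tight constraints, $b\in\Delta$ is a vertex if and only if

$$\{p\in\mathbb R^{\operatorname{supp}b}:\ L_z^\top p\text{ is the same for all }z\in y^\star(b)\}=\mathbb Rb. \tag{4}$$

**Couplings.** A *coupling* with marginal $q$ is a matrix $Q$ with $Q\mathbf 1=Q^\top\mathbf 1=q$ whose rows satisfy $Q_w\in K_w$. Proposition 3.4 of Nowak-Vila et al. (2022), an instance of linear programming duality, states that $H_{\rm RM}(q)$ is the maximum of $\langle L,Q\rangle_{\rm F}$ over these couplings. We call the maximizers *optimal*.

Let $\phi_w(v)=\max_{p\in\Delta(w)}(L_w+v)^\top p$, and let $N_w(v)$ be the face of $K_w$ generated by the maximizers. Every coupling of $q$ satisfies

$$S_{\rm RM}(v)^\top q-\langle L,Q\rangle_{\rm F}=\sum_w\big(q_w\phi_w(v)-(L_w+v)^\top Q_w\big),$$

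and each term is nonnegative. Hence $v$ and $Q$ are both optimal for $q$ if and only if $Q_w\in N_w(v)$ for all $w$. In particular, the optimal couplings form a closed set.

**Cells.** The *cell* $C(v)$ is the set of $q\in\mathbb R^k_+$ for which $v$ is optimal. It consists of the marginals of the couplings with rows in the faces $N_w(v)$. Thus there are finitely many cells, they are polyhedral cones, and they cover $\mathbb R^k_+$.

Consistency means that each cell lies in some $K_z$. A convex set on which $H_{\rm RM}$ is affine lies in a cell: take $v$ optimal at a relative interior point. The same holds for $H_L$ and the cones $K_z$. So consistency is equivalent to the following property:

$$H_L\text{ is affine on every convex set on which }H_{\rm RM}\text{ is affine.} \tag{5}$$

**Classes.** A coupling $Q$ of $q$ defines a Markov chain $\Gamma_{ww'}=Q_{ww'}/q_w$ on $\operatorname{supp}q$. Since $q$ is a positive stationary measure, $\operatorname{supp}q$ splits into closed irreducible *classes*. The *block* of $Q$ on a class $A$ is a coupling of $q_A$.

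### 3.2 Preliminary Results

The coupling used in the next proof is that of Nowak-Vila et al. (2022, Prop. 4.5).

**Proposition 3.1.** *If all vertices supported in $\operatorname{supp}q$ are equilibria, then $H_{\rm RM}(q)=H_L(q)$, and every row of every optimal coupling of $q$ lies in $K_z$ for all $z\in y^\star(q)$. For every $L$, we have (c) $\Leftrightarrow$ (b) $\Rightarrow$ (a).*

*Proof.* Let $z\in y^\star(q)$. Any coupling of $q$ satisfies

$$\langle L,Q\rangle_{\rm F}=\sum_wL_w^\top Q_w\le\sum_wL_z^\top Q_w=H_L(q),$$

with equality exactly when all rows lie in $K_z$. Write $q=\sum_i\alpha_ig_i$ with $\alpha_i>0$ and $g_i$ extreme points of $\Delta(z)$. If the $g_i$ are equilibria, then $\sum_i\alpha_ig_ig_i^\top$ is a coupling of $q$ with rows in $K_z$. This proves the first claim and (c) $\Rightarrow$ (b).

Under (b), the rows of an optimal coupling of a vertex $b$ lie in $K_z$ for all $z\in y^\star(b)$. By (4) they are multiples of $b$, so $b\in K_w$ whenever $b_w>0$. Finally, (b) implies (5). ∎

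The next lemma is the main way in which we use consistency.

**Lemma 3.2 (Splitting).** *Assume consistency. If an optimal coupling of $q$ is a sum of couplings $Q^i$ with marginals $q^i$, then each $Q^i$ is optimal and $y^\star(q)\subseteq y^\star(q^i)$.*

*Proof.* Let $v$ be optimal for $q$. Since $N_w(v)$ is a face of $K_w$, it contains every $Q^i_w$. So the $Q^i$ are optimal and the $q^i$ lie in $C(v)$, which lies in some $K_z$. Apply (3). ∎

**Lemma 3.3 (Couplings of a vertex).** *Assume consistency. Every vertex $b$ has an optimal coupling with a single class whose rows are $b_w\nu_w$, with $\nu_w$ an extreme point of $\Delta(w)$.*

*Proof.* Take an optimal coupling $Q$ of $b$. For each $w\in\operatorname{supp}b$, write $Q_w$ as a positive combination of extreme points of $\Delta(w)$, and select one of them, $\nu_w$. The chain with rows $\nu_w$ has a stationary distribution $\pi$ supported on one closed irreducible class.

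Let $Q'$ have rows $\pi_w\nu_w$. For small $\varepsilon>0$, both $\varepsilon Q'$ and $Q-\varepsilon Q'$ are couplings. By Lemma 3.2, $Q'$ is optimal and $y^\star(b)\subseteq y^\star(\pi)$. Then $\pi=b$ by (4). ∎

**Lemma 3.4 (Two outputs).** *Assume consistency and symmetry. Then $L$ is a distance. Let $x\ne y$ and $m=e_x+e_y$. Then:*

- *$y^\star(m)$ consists of $x$, $y$ and the outputs between them;*
- *the only optimal coupling of $m$ is $mm^\top/2$;*
- *every $q\in\mathbb R_+^{\{x,y\}}$ that is not a multiple of $m$ has a unique optimal output.*

*Proof.* On the edge $[e_x,e_y]$, the set $\Delta(x)$ is $\{q_y\le\alpha\}$ and $\Delta(y)$ is $\{q_x\le\beta\}$, for some $\alpha,\beta\in(0,1/2]$. A coupling on this edge is determined by $Q_{xy}=Q_{yx}\in[0,\min(\alpha q_x,\beta q_y)]$. Hence

$$H_{\rm RM}(q)=2L(x,y)\min(\alpha q_x,\beta q_y).$$

By (5), each of the two affine pieces lies in a prediction set. One contains $e_x$ and the other $e_y$, so $\Delta(x)\cup\Delta(y)$ covers the edge. Therefore $\alpha=\beta=1/2$.

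Optimality of $x$ at $m$ reads $L(z,x)+L(z,y)\ge L(x,y)$ for all $z$. This gives the triangle inequality and the first item. The second follows from $\alpha=\beta=1/2$. For the third, if $q_x>q_y$, apply (3) to $q=q_ym+(q_x-q_y)e_x$. ∎

## 4 FISHER CONSISTENCY ANALYSIS

We must show that all rows $\nu_w$ in Lemma 3.3 equal $b$. To each pair of outputs optimal at $b$, we attach a Poisson equation for the chain $\Gamma$. Its solution can be followed from $b$ towards the midpoint of the pair, where it is constant. This gives one quadratic constraint on $\Gamma$ per pair, and these constraints together determine $\Gamma$.

### 4.1 A Poisson Equation for Each Pair of Outputs

Assume consistency. Fix $x\neq y$ and let $h=L_x-L_y$. A vector $\eta\in\mathbb R^k$ is a *corrector* at $q\in K_x\cap K_y$ if

$$(h+\eta)^\top p=\eta_w\,\mathbf 1^\top p \tag{6}$$

for every optimal coupling $Q$ of $q$, every $w$, and every $p$ in the smallest face of $K_w$ containing $Q_w$. This property depends only on the restriction of $\eta$ to $\operatorname{supp}q$, and adding a constant to $\eta$ preserves it.

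**Lemma 4.1.** *For each cell $C$, some vector $\eta^C$ is a corrector at every point of $C\cap K_x\cap K_y$.*

*Proof.* Let $C=C(v)$. The optimal couplings of these points are the couplings with rows in the faces $N_w(v)$ and marginal in $K_x\cap K_y$. They form a convex cone. Take $Q^\circ$ in its relative interior, and let $F_w$ be the smallest face of $K_w$ containing $Q^\circ_w$. Every coupling in the cone has its $w$-th row in $F_w$.

Let $\mathcal Z$ be the space of matrices $Z$ with $Z_w\in\operatorname{span}F_w$ for all $w$. If $Z\in\mathcal Z$ and $Z\mathbf 1=Z^\top\mathbf 1$, then $Q^\circ\pm\varepsilon Z$ are couplings for small $\varepsilon$. Their sum is optimal, so their marginals lie in $K_x\cap K_y$ by Lemma 3.2. Thus $h^\top Z\mathbf 1=0$.

By linear algebra, there is $\xi\in\mathbb R^k$ with $h^\top Z\mathbf 1=\xi^\top(Z\mathbf 1-Z^\top\mathbf 1)$ on all of $\mathcal Z$. Taking $Z$ with a single nonzero row $p\in F_w$ gives (6) for $\eta^C=\xi-h$. ∎

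Taking $p=Q_w$ in (6) yields the Poisson equation

$$(I-\Gamma)\eta=\Gamma h\qquad\text{on }\operatorname{supp}q. \tag{7}$$

Its solutions are unique up to one constant per class.

Let $P=\operatorname{supp}h$ if $x$ and $y$ are twins, and $P=\mathcal Y$ otherwise. In both cases $x,y\in P$. We call an optimal coupling $Q$:

- *flat* if the solutions of (7) are constant on each class, which is equivalent to $Qh=0$;
- *level* if they are constant on the intersection of each class with $P$.

Flat couplings are level, and the two notions agree when $x$ and $y$ are not twins. Both properties can be checked block by block.

**Proposition 4.2.** *Assume consistency, symmetry and (T). Let $n$ be the smallest support size of a vertex that is not an equilibrium, with $n=\infty$ if there is none. Let $q\in K_x\cap K_y$. If $x$ and $y$ are twins, assume also that $|\operatorname{supp}q\cup\{x,y\}|\le n+2$. Then every optimal coupling of $q$ is level.*

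The proof, in Appendix A, is an induction on $L(x,y)$ and on the support. A corrector can change from one cell to the next only where the optimal couplings are reducible. Given a non-constant corrector, we find a path that avoids these places and ends at a point covered by the induction hypothesis.

### 4.2 Proof of Theorem 2.1

By Proposition 3.1 and Lemma 3.4, only (a) $\Rightarrow$ (c) remains. Suppose that $n<\infty$. Let $b$ be a vertex that is not an equilibrium, with support $T$ of size $n$. Let $Q$ and $\nu_w$ be given by Lemma 3.3, so that $\Gamma$ is irreducible on $T$.

Put $\langle f,g\rangle_b=\sum_wb_wf_wg_w$ and $V=\{f\in\mathbb R^T:b^\top f=0\}$. The map $I-\Gamma$ is invertible on $V$, so we can define the quadratic form

$$\Lambda(f)=\big\langle f,\ \Gamma(I-\Gamma)^{-1}f\big\rangle_b,\qquad f\in V .$$

Let $f=(L_x-L_y)_T$ with distinct $x,y\in y^\star(b)$. The vector $\Gamma(I-\Gamma)^{-1}f$ solves (7), so it is constant on $\operatorname{supp}f$ by Proposition 4.2. Since $b^\top f=0$, we get $\Lambda(f)=0$.

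Fix $x_0\in y^\star(b)$. By (4), the vectors $(L_x-L_{x_0})_T$ with $x\in y^\star(b)$ span $V$. The form $\Lambda$ vanishes on these vectors and on their pairwise differences. By polarization, $\Lambda=0$.

Taking $f=(I-\Gamma)\xi$ gives $\langle\xi,\Gamma\xi\rangle_b=\langle\Gamma\xi,\Gamma\xi\rangle_b$ for every $\xi\in\mathbb R^T$. In matrix form,

$$\frac{Q+Q^\top}{2}=\sum_{w\in T}b_w\,\nu_w\nu_w^\top . \tag{8}$$

Now take the inner product with the symmetric matrix $L$:

$$\sum_wb_wH_L(\nu_w)=\langle L,Q\rangle_{\rm F}=\sum_wb_w\,\nu_w^\top L\nu_w .$$

Every $\nu\in\Delta$ satisfies $\nu^\top L\nu\ge H_L(\nu)$, with equality exactly when $\nu$ is an equilibrium. Hence each $\nu_w$ is an equilibrium, and $\nu_w\nu_w^\top$ is a coupling of $\nu_w$.

The right-hand side of (8) is therefore a sum of couplings. It has marginal $b$ and the same value as $Q$, so it is optimal. Lemma 3.2 gives $y^\star(b)\subseteq y^\star(\nu_w)$, and (4) gives $\nu_w=b$. Thus $b$ is an equilibrium, a contradiction. ∎

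### 4.3 Proof of Theorem 2.2

Put $a_y=1/c_y$, and let $\odot$ be the entrywise product. The vertices for $L^c$ are the points $(a\odot g)/(a^\top g)$, where $g$ is a vertex for $L$. This correspondence preserves supports and optimal outputs. So (c) does not depend on the weights, and the first claim follows from Proposition 3.1.

Now let $b$ be a vertex for $L$ that is not an equilibrium, with support $T$. Suppose that $S^c_{\rm RM}$ is consistent. Lemma 3.3, applied to $L^c$, gives extreme points $g_w$ of $\Delta(w)$, for $w\in T$, which are the rows of an irreducible chain on $T$ and satisfy

$$\sum_{w\in T}\frac{a_wb_w}{a^\top g_w}\,g_w=b . \tag{9}$$

There are finitely many such families $(g_w)$. It suffices to show that none of them satisfies (9) identically in $a$.

Suppose that one does. For each vertex $g$ in the family, let $T_g=\{w:g_w=g\}$. Then (9) reads

$$\sum_g\frac{a^\top b_{T_g}}{a^\top g}\,g=b .$$

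The denominators are pairwise non-proportional linear forms in $a$, so their poles cannot cancel each other. Hence $b_{T_g}$ is proportional to $g$ for each $g$. Then $T_g=\operatorname{supp}g$ is closed for the chain, so $T_g=T$ and $g=b$. This puts $b$ in $\Delta(w)$ for all $w\in T$, a contradiction. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

For symmetric losses satisfying (T), restricting the maximization to the prediction sets yields a consistent loss only when it reproduces the Bayes risk of the task. The resulting criterion shows that the repair fails for standard losses on sequences and permutations, regardless of how the restricted maximization is computed.

The remaining case is that of a fixed loss that is asymmetric or violates (T). By Theorem 2.2, any such loss for which $S_{\rm RM}$ is consistent without embedding would lose consistency under almost every reweighting of the classes. We do not know whether one exists. We also leave open the complexity of checking (c).

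---

# Supplementary Material

**Outline.** Appendix A proves Proposition 4.2. Appendix B proves Corollaries 2.3–2.5.

## A PROOF OF PROPOSITION 4.2

Suppose that there is a counterexample $(x,y,q^0)$. Choose one with $L(x,y)$ minimal and, for this pair, with $A=\operatorname{supp}q^0\cup\{x,y\}$ minimal. Put

$$O=A\setminus\{x,y\},\qquad m=e_x+e_y,\qquad W=K_x\cap K_y\cap\mathbb R^A,\qquad E=\{p\in\mathbb R^A:h^\top p=0\}.$$

Let $J$ be the set of outputs between $x$ and $y$. By Lemma 3.4, $m\in W$, its optimal coupling is flat, and $O\neq\emptyset$. Since $h_y=-h_x=L(x,y)>0$, the projection $E\to\mathbb R^O$ is onto.

By Lemma 3.2, each block of an optimal coupling of a point of $W$ is optimal and has its marginal in $W$. In particular, no class is a singleton.

### A.1 Three observations

Let $r\in W$ and let $Q$ be an optimal coupling of $r$.

**Claim 1.** *If $r_w=0$ for some $w\in O$, or if some $z\in J$ is optimal for $r$, then $Q$ is level.*

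The first case follows from the minimality of $A$. In the second, the pairs $(x,z)$ and $(z,y)$ are at smaller distance, and neither is a pair of twins by (T). So $Q(L_x-L_z)=Q(L_z-L_y)=0$, and $Q$ is flat. ∎

**Claim 2.** *If $r_x,r_y>0$ and $Q$ is level, then every corrector at $r$ has $\eta_x=\eta_y$.*

This is immediate if $x$ and $y$ are in the same class, so suppose they are not. We first show that $Q$ is flat, which needs proof only when $x$ and $y$ are twins.

If the class of $x$ were $\{x,w\}$, Lemma 3.4 would put $y$ between $x$ and $w$, contrary to (T). So the class of $x$ has at least three elements, and likewise the class of $y$. Every class then has at most $|A|-3\le n-1$ elements. By Proposition 3.1, every block has its rows in $K_x\cap K_y$, so $Q$ is flat.

Since $Qh=0$, both $Q_x$ and $Q_y$ lie in $K_x\cap K_y$. Replace them by $r_x\nu$ and $r_y\nu$, where $\nu=(Q_x+Q_y)/(r_x+r_y)$. The result is a coupling of $r$ with the same value, so it is optimal. Applying (6) to it gives $\eta_x=(h+\eta)^\top\nu=\eta_y$. ∎

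Call $r$ *regular* if $r_x,r_y>0$ and, in the case where $|O|\ge3$ and $h_O\ne0$, also $h^\top r_O\neq0$.

**Claim 3.** *If $r$ is regular and $Q$ is not level, then $A$ is a class of $Q$.*

Some block is not level. By the minimality of $A$, its class contains $O$. No class is a singleton, so this class is $A$ or $O$.

If it is $O$, then $r_O\in W$ and $h^\top r_O=0$. Regularity forces $h_O=0$ or $|O|=2$. The block is flat in the first case trivially, and in the second by Lemma 3.4. This is a contradiction. ∎

### A.2 Following a corrector along a path

By Claim 1 and (3), the point $q^0+m$ has support $A$, and its only optimal outputs are $x$ and $y$. So $W$ has nonempty interior in $E$. The cells are closed and finitely many, so $W$ is covered by those that meet it in a set with nonempty interior in $E$. Choose such a cell containing $q^0$, and let $\eta$ be its corrector from Lemma 4.1. Since $q^0$ is a counterexample, $\eta$ is not constant on $P\cap A$.

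Let $\Omega$ be the union of the sets $C\cap W$ over the cells $C$ for which $\eta^C-\eta$ is constant on $A$. It is a closed cone with nonempty interior in $E$, and $\eta$ is a corrector at each of its points. Let $\Omega_0$ be the set of points of $\Omega$ that have a level optimal coupling.

**Claim 4.** *A continuous path of regular points of $W$ that starts in $\Omega$ and avoids $\Omega_0$ stays in $\Omega$.*

Let $r\in\Omega\setminus\Omega_0$ be regular. By Claim 3 and uniqueness in (7), $\eta^C-\eta$ is constant on $A$ for every cell $C$ containing $r$. These cells cover a neighborhood of $r$ in $W$. So the set of times at which the path lies in $\Omega$ is both open and closed. ∎

Take a regular point $q\in\Omega$, which exists because $\Omega$ has nonempty interior in $E$. The half-line $\{q+sm:s\ge0\}$ consists of regular points. Either it meets $\Omega_0$, or it stays in $\Omega$ and then $m=\lim_{s\to\infty}(q+sm)/s$ belongs to $\Omega_0$. In both cases Claim 2 gives $\eta_x=\eta_y$. We normalize so that

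$$\eta_x=\eta_y=0 .$$

Choose $\gamma\neq0$ such that $B=\{w\in P\cap A:\eta_w=\gamma\}$ is nonempty. Then $B\subseteq O$. Define a nonzero vector $\kappa\in\mathbb R^B$ as follows.

- If $x$ and $y$ are twins, let $\kappa=h_B$.
- Otherwise $W\cap\mathbb R^B$ does not span $\mathbb R^B$, and we take $\kappa$ orthogonal to it.

**Claim 5.** *Every $r\in\Omega_0$ satisfies $\kappa^\top r=0$.*

Take a level optimal coupling of $r$, and let $B'$ be the union of its classes that meet $B$. Then $r_{B'}\in W$ and $B'\cap P=B\cap\operatorname{supp}r$. For twins, $\kappa^\top r=h^\top r_{B'}=0$. Otherwise $r_B=r_{B'}\in W\cap\mathbb R^B$. ∎

From now on, fix a regular $q\in\Omega$ with $\kappa^\top q\ne0$. It exists because $\kappa$ does not vanish identically on $E$. By Claims 4 and 5, the half-line $\{q+sm:s\geq 0\}$ lies in $\Omega\setminus\Omega_0$.

### A.3 The case $|O|\ge2$

Choose a nonzero vector of $\mathbb R^O$ orthogonal to $\kappa$, and also to $h_O$ if $|O|\ge3$. After a change of sign if needed, it has a negative entry. Extend it to a vector $d\in E$.

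Consider the affine functions

$$t\mapsto(q+td)_w\quad(w\in O),\qquad\qquad t\mapsto(L_z-L_x)^\top(q+td)\quad(z\in J).$$

They are nonnegative at $t=0$, and one of them is strictly decreasing. Let $t^\ast$ be the first $t\ge0$ at which one of them vanishes.

Adding $sm$ leaves these functions unchanged. It increases the coordinates $x$ and $y$. By Lemma 3.4, it also increases the inner product with $L_z-L_x$ for every $z\notin J\cup\{x,y\}$. So for $s$ large, the points

$$q+sm+td,\qquad 0\le t\le t^\ast,$$

are regular points of $W$. Along this segment $\kappa^\top r=\kappa^\top q\neq0$, so the segment lies in $\Omega\setminus\Omega_0$ by Claims 4 and 5. But the optimal couplings of its endpoint are level by Claim 1, a contradiction.

### A.4 The case $O=\{w\}$

Let $Q^s$ be an optimal coupling of $q+sm$. Optimal couplings form a closed set, so $Q^s/s\to mm^\top/2$ by Lemma 3.4. Fix $s$ so large that the rows $x$ and $y$ of $Q=Q^s$ are positive on $\{x,y\}$ and have no optimal output outside $J\cup\{x,y\}$.

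By Claim 3, $A$ is a class, so $Q_{xw}+Q_{yw}>0$. Exchanging $x$ and $y$ if necessary, which changes the signs of $h$, $\eta$ and $\gamma$, assume $Q_{yw}>0$. Equation (6) gives $h^\top Q_y=-\gamma Q_{yw}\ne0$. Since $Q_y\in K_y$, it follows that $h^\top Q_y>0$.

Let $z\in J$ and $\theta=L(y,z)/L(x,y)>0$. The vector $L_z-L_y-\theta h$ vanishes at $x$ and $y$. Its inner product with $q$ is nonnegative and $q_w>0$, so it is nonnegative at $w$. Therefore

$$(L_z-L_y)^\top Q_y\ge\theta\, h^\top Q_y>0 .$$

So $Q_y$ has support $A$, and $y$ is its only optimal output. The smallest face of $K_y$ containing $Q_y$ thus spans $\mathbb R^A$. Then (6) forces $h+\eta=0$ on $A$, whereas $h_y+\eta_y=L(x,y)>0$. This contradiction completes the proof of Proposition 4.2. ∎

## B PROOFS ON SPECIFIC TASKS

### B.1 Hamming losses (Corollary 2.3)

An output is optimal exactly when each of its coordinates is a mode of the corresponding marginal.

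There are no twins. Indeed, suppose that $x_j\ne y_j$ are both modes on an open subset of a face. Their marginal probabilities then agree on the whole face. These are linear forms with disjoint supports, so both vanish there, which is impossible for a mode. Hence (T) holds, and it remains to check (c).

*One factor.* The vertices are the uniform distributions on subsets of $\mathcal Y$, and these are equilibria.

*At most three binary factors.* Call a coordinate *tied* if its marginal is uniform. By (4), a vertex $b$ is determined on its support by its ties, so the support has at most four points.

- One point gives an equilibrium.
- With two points, there is a tie and both weights are $1/2$. The points agree on the untied coordinates, so both are optimal.
- With three points, each tie says that one point has weight $1/2$. It must be the same point for all ties, so the ties do not determine $b$.
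- With four points, there are three tied coordinates and every output is optimal.

*At least two factors, with $|\mathcal Y_1|\ge3$.* Let $b$ be uniform on $(1,1),(2,1),(3,2)$, with any further coordinates constant. The three-way tie in the first coordinate determines $b$ on its support, so $b$ is a vertex. The output $(3,2)$ is not optimal.

*At least four binary factors.* Let $b$ be uniform on $0001,\ 0110,\ 1010,\ 1100$, with any further coordinates constant. The ties in the first three coordinates determine $b$ on its support, so $b$ is a vertex. The output $0001$ is not optimal.

*Permutations.* Let $G$ be the group generated by $(1\,2),(3\,4),(5\,6),(7\,8)$. On $G$, both losses are multiples of the Hamming loss on four bits. For a distribution supported on $G$, deciding each transposition by majority is optimal among all permutations. So $L$ and its restriction to $G$ have the same function $H_L$ on this face, and the same prediction sets for outputs in $G$. They therefore have the same couplings and the same $H_{\rm RM}$ there. Property (5) fails for four bits, so it fails for $L$. ∎

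### B.2 Abstention (Corollary 2.4)

Let $\sigma=\sum_{i\le N}q_i$. The risk of class $i$ is $\sigma-q_i+rq_\bot$, and the risk of $\bot$ is $r\sigma$. An optimal class therefore has the largest mass among the classes, and this mass is positive.

If two outputs are twins on a face, their rows agree on the outputs spanning that face, so neither of the two is among these outputs. One of the twins would then be an optimal class of zero mass. So there are no twins and (T) holds.

Let $b$ be a vertex, and let $U$ be its set of optimal classes. If $U=\emptyset$, then (4) makes $b$ a point mass. If $\bot$ is not optimal, then (4) makes $b$ uniform on $U$. Both are equilibria.

In the remaining case, $y^\star(b)=U\cup\{\bot\}$ with $U\ne\emptyset$. The classes in $U$ have a common mass $\tau>0$, and (4) gives $|\operatorname{supp}b|\le|U|+1$. So $b$ fails to be an equilibrium exactly when its support consists of $U$ and one more class, of mass $\rho\tau$ with $0<\rho<1$. The tie with $\bot$ then reads

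$$(1-r)(|U|+\rho)=1 .$$

Conversely, any solution with $1\le|U|\le N-1$ and $0<\rho<1$ defines such a vertex, by (4). Thus (c) fails exactly when $1/(1-r)$ is a non-integer in $(1,N)$. ∎

### B.3 Generic losses (Corollary 2.5)

Condition (2) is sufficient by Nowak-Vila et al. (2022, Thm. 2.4).

For necessity, fix a nonempty $B\subset\mathcal Y$ and $y\notin B$. Consider the square matrix with rows $\big((L(z,w))_{w\in B},\,1\big)$, for $z\in B\cup\{y\}$. It is invertible for the 0-1 loss, so its determinant is a nonzero polynomial in the entries of a symmetric loss. Hence, for almost every symmetric $L$, all these matrices are invertible and no output is between two others. In particular (T) holds.

Suppose that $S_{\rm RM}$ is consistent for such an $L$ and that (2) fails. Then some $\Delta(y)$ has an extreme point $g$ with $g_y=0$. By Theorem 2.1, every output in $\operatorname{supp}g\cup\{y\}$ is optimal for $g$. So $(g,-H_L(g))$ is a null vector of the matrix associated with $B=\operatorname{supp}g$, a contradiction. ∎
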